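\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\title[Identifying shallow ReLU networks from few samples]{Identifiability of shallow ReLU networks\\ from a near-minimal number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\RR{\mathbb{R}}
\newcommand\ReLU{\mathtt{ReLU}}
\newcommand\card{\mathtt{card}}
\newcommand\sign{\mathtt{sign}}
\newcommand\X{\mathcal{X}}
\newcommand\one{\mathbf{1}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}

\begin{abstract}
Stock and Gribonval proved that a ReLU network with one hidden layer is determined, up to permutations and rescalings, by its values on some bounded set if, and only if, it is irreducible and has no twin neurons. They asked whether a finite set is enough, and of what size. With $d$ inputs, $m$ hidden neurons and one output, Xia and Xu showed that $(2m+2)md$ samples suffice and left the minimal number open. We prove that $m(d+1)+3$ samples suffice for every irreducible network without twins, in any output dimension. The same samples identify all nearby networks, with Lipschitz stability. For scalar outputs no set of fewer than $m(d+1)+1$ points does so, hence the bound is optimal for each network up to two samples. It is optimal in the worst case up to one sample. We also study samples placed exactly on the hyperplanes of the neurons. With them the minimal number drops to $\Theta(m+d)$ for almost every network, and remains $\Theta(md)$ in the worst case.
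\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The function computed by a ReLU network does not change when hidden neurons are permuted or rescaled. A parameter is called identifiable when these operations account for all the ambiguity. In practice a network is only evaluated at finitely many points, so it is natural to ask how many values are needed to single out an identifiable parameter among \emph{all} parameters of the same architecture. This paper answers the question for networks with one hidden layer. Throughout, $d$ is the input dimension and $m$ the number of hidden neurons.

We begin by reviewing identifiability from the whole function and from samples, and by indicating where our tools come from.

\subsection*{Identifiability from the whole realization}
The subject starts with the work of Sussmann~\cite{sussmann} and Fefferman~\cite{fefferman} on $\tanh$ networks. The ways in which two shallow ReLU networks can realize the same function are studied in~\cite{petzka,dereich,ramakrishnan}. Sufficient conditions for deep ReLU networks appear in~\cite{phuong,rolnick,bona1}, and Grillo and Mont\'ufar~\cite{grillo} find an open set of identifiable parameters in every architecture whose input and hidden layers have width at least two. Our starting point is the main theorem of Stock and Gribonval~\cite[Theorem~3]{SG}, which characterizes the shallow networks that are identifiable from a bounded set. The set they construct is a union of balls.

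\subsection*{Identifiability from samples}
For analytic models, a number of generic samples equal to twice the number of parameters plus one separates all realizations~\cite{sontag,sarangi,grohs}. For ReLU networks no finite set does~\cite[Theorem~2.2]{XX},~\cite{sarangi}. The samples must therefore depend on the target, as for the teaching sets of~\cite{goldman}. \emph{Local} identifiability from a finite set is analyzed in~\cite{SG,bona2}, and holds with $(m+1)(d+1)$ points for admissible shallow networks without twins~\cite[Lemma~5]{SG}.

The closest result to ours is due to Xia and Xu~\cite[Theorem~2.3]{XX}. For a scalar-valued network with $m$ distinct hyperplanes, they construct $(2m+2)md$ points that determine its realization among minimal networks of the same width. This is the smallest global bound we know of, and they pose the minimal sample size as an open problem. We remove a factor of order $m$ from their bound and, for identifiable networks, reach the number of degrees of freedom plus two.

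\subsection*{Borrowed tools}
Finding neurons through the knots of the restriction to a line is a standard device~\cite{rolnick,carlini,chen,XX}. Lemma~\ref{lem:TV} bounds the total variation of a slope from below by means of chords, as in the theory of one-dimensional minimum-norm interpolation~\cite{savarese,debarre,hanin}. Discarding competitors with an additional generic sample is in the spirit of~\cite{sontag}. Section~\ref{sec:onhyperplanes} uses the Hadamard code and the usual uniqueness argument for sparse representations~\cite{donoho}. The embedding $\Phi$ is that of~\cite{SG}.

\medskip
Section~\ref{sec:setting} fixes the notation and states the results. Section~\ref{sec:line} describes what is learned from one line, and Section~\ref{sec:knots} solves the one-dimensional problem on which the construction rests. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:onhyperplanes} deals with samples lying on the hyperplanes. The appendices contain a technical lemma and the lower bounds.

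\section{General setting and main results}\label{sec:setting}

\subsection{Shallow networks and their realization}
Fix $d,m,k\ge1$ and write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$. A parameter is a tuple $\theta=((w_\nu,b_\nu,v_\nu)_{\nu\in[m]},c)$ with $w_\nu\in\RR^d$, $b_\nu\in\RR$ and $v_\nu,c\in\RR^k$. Its realization is
\[
R_\theta(x)=\sum_{\nu=1}^m v_\nu\,\ReLU(z_\nu(\theta,x))+c,\qquad z_\nu(\theta,x)=\ip{w_\nu}{x}+b_\nu,
\]
where $\ReLU(t)=\max(t,0)$. The parameter is \emph{admissible} if all $w_\nu$ and $v_\nu$ are nonzero. In that case $\Gamma_\nu=\{x:z_\nu(\theta,x)=0\}$ is a hyperplane, and $\X_\theta$ denotes the complement of $\bigcup_\nu\Gamma_\nu$. The activation status of a neuron is $A_\nu(\theta,x)=1$ if $z_\nu(\theta,x)>0$, and $0$ otherwise. Set
\[
P:=m(d+1)+1 .
\]
For $k=1$ this is the number of parameters minus the number of rescalings. The embedding of~\cite{SG} can be arranged as the $k\times P$ matrix $\Phi(\theta)$ with blocks $v_\nu(w_\nu^\top,b_\nu)$, $\nu\in[m]$, and last column $c$. It satisfies
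\begin{equation}\label{eq:linear}
R_\theta(x)=\Phi(\theta)\,\varphi(\theta,x),\qquad
\varphi(\theta,x):=\big((A_\nu(\theta,x)\,(x,1))_{\nu\in[m]},\,1\big)\in\RR^P .
\end{equation}

\subsection{Identifiability from a finite set}
We write $\pi\circ\theta$ for the result of permuting the hidden neurons by $\pi$. We write $\theta'\sim_{PS}\theta$ if $\theta'$ is obtained from $\theta$ by a permutation and by rescalings $(w_\nu,b_\nu,v_\nu)\mapsto(\lambda_\nu w_\nu,\lambda_\nu b_\nu,v_\nu/\lambda_\nu)$ with $\lambda_\nu>0$. The following notions are taken from~\cite{SG}.

\begin{definition}
A parameter $\theta$ is \emph{PS-identifiable from} $\X\subseteq\RR^d$ if every parameter $\theta'$ of the same architecture with $R_{\theta'}=R_\theta$ on $\X$ satisfies $\theta'\sim_{PS}\theta$. It has \emph{no twins} if no two of the vectors $(w_\nu,b_\nu)$ are collinear. It is \emph{irreducible} if $\sum_{\nu\in T}v_\nu w_\nu^\top\neq0$ for every non-empty $T\subseteq[m]$.
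\end{definition}

Irreducible parameters are admissible. No assumption is made on the competitor $\theta'$. For a finite set $\X$ let $\|f\|_\X=\max_{x\in\X}\|f(x)\|_2$. Our main result is the following.

\begin{theorem}\label{th:main}
For a parameter $\theta$ of a shallow architecture, the following are equivalent:
\begin{enumerate}[a)]
\item $\theta$ is PS-identifiable from a bounded set;
\item $\theta$ has no twins and is irreducible;
\item $\theta$ is PS-identifiable from a set $\X\subset\X_\theta$ with
\[
\card(\X)\le P+2=m(d+1)+3 .
\]
\end{enumerate}
When they hold, $\X$ can be chosen so that, for some $\delta,C>0$, every parameter $\theta'$ with $\|R_{\theta'}-R_\theta\|_\X<\delta$ is PS-identifiable from $\X$ and satisfies
\begin{equation}\label{eq:stable}
\min_\pi\|\Phi(\pi\circ\theta')-\Phi(\theta)\|\le C\,\|R_{\theta'}-R_\theta\|_\X .
\end{equation}
In particular $\X$ identifies a whole neighborhood of $\theta$. For $d=1$, $P+1$ points suffice.
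\end{theorem}

The equivalence of a) and b) is~\cite[Theorem~3]{SG}, and the implication a)$\Rightarrow$b) is the only result on networks that we use without proof. The rest is proved in Section~\ref{sec:main}.

\subsection{Lower bounds}
Let $\mu_\theta(x)$ be the number of neurons $\nu$ with $x\in\Gamma_\nu$.

\begin{theorem}\label{th:lower}
Assume that $\theta$ is PS-identifiable from a finite set $\X$.
\begin{enumerate}[a)]
\item We have $\card(\X)\ge\max(m,d)+1$.
\item If $k=1$ then $\sum_{x\in\X}(1+\mu_\theta(x))\ge P$. Moreover $\card(\X)\ge P$ if $\X\subset\X_\theta$, or if $\X$ identifies a set of parameters of positive Lebesgue measure.
\item Let $k=1$, $m\ge2$, and let $\theta$ be the network $\sum_\nu\ReLU(x_1-\beta_\nu)$ with $\beta_1<\dots<\beta_m$, which is irreducible with no twins. Then $\card(\X)\ge P/2$. Moreover $\card(\X)\ge P+1$ if $\X\subset\X_\theta$, or if $\X$ identifies a neighborhood of $\theta$.
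\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Thus, for \emph{every} scalar-valued irreducible network without twins, the least size of an identifying subset of $\X_\theta$ is $P$, $P+1$ or $P+2$. The same holds for sets that identify a neighborhood. Appending zero outputs to the network in c) extends the worst-case bounds to every $k$.

\subsection{Samples on the hyperplanes}
Theorem~\ref{th:lower}-b) leaves room for a sample lying on many hyperplanes to do the work of many equations. This does happen, even against competitors far from $\theta$.

\begin{theorem}\label{th:onhyperplanes}
Let $\theta$ be admissible and let $g\in[m]$. Assume that every family of at most $g$ of the vectors $w_\nu$, and every family of at most $2g$ of the vectors $(w_\nu,b_\nu)$, is linearly independent. Then there is a set $\X$ with
\[
\card(\X)\le 76\,m(d+1)/g
\]
such that $R_{\theta'}=R_\theta$ on $\X$ implies $R_{\theta'}=R_\theta$ on $\RR^d$, for every $\theta'$ of the same architecture. For $g=1$, $3m(d+1)+2m+2$ points suffice. If $\theta$ is irreducible, it is PS-identifiable from $\X$.
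\end{theorem}

For $g=1$ the hypothesis says that the hyperplanes are distinct. This is the setting of~\cite[Theorem~2.3]{XX}, whose bound is therefore reduced to $O(md)$ with or without irreducibility.

The dependence on $g$ is optimal when $2g\le d+1$. Indeed, take $k=1$ and $\theta$ generic among the parameters whose $w_\nu$ lie in a given subspace of dimension $2g-1$. It is irreducible, satisfies the hypothesis, and has $\mu_\theta\le2g-1$. By Theorem~\ref{th:lower}-b) it needs at least $P/(2g)$ samples.

\begin{corollary}\label{cor:order}
The least cardinality of a set from which $\theta$ is PS-identifiable is $\Theta(m+d)$ for almost every $\theta$. Its maximum over irreducible parameters without twins is $\Theta(md)$. The implied constants are absolute.
\end{corollary}
\begin{proof}
Almost every $\theta$ is irreducible and satisfies the hypothesis of Theorem~\ref{th:onhyperplanes} with $g=\min(m,\lfloor(d+1)/2\rfloor)$, for which $m(d+1)/g\le\max(d+1,3m)$. The other bounds are given by Theorems~\ref{th:main} and~\ref{th:lower}.
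\end{proof}

\subsection{Outline of the construction}
The set of Theorem~\ref{th:main} has three parts.

First, $2m+2$ points on a line force any competitor to have the right neurons along that line. Only the tilts of its hyperplanes in the $d-1$ other directions remain unknown, but they may be arbitrarily large.

Second, we take $d-1$ further lines through a common point $o$ of the first one. In a projective coordinate, the slope jump of each neuron is the same on all these lines, so it is already known. We place $m$ points on each line, one near each knot. This leaves finitely many competitors.

Third, a single point rules out all the remaining competitors, in all directions at once. This is the delicate step, because competitors may agree with $\theta$ on large regions. The positions of $o$ and of the points near the knots are chosen to make it possible.

\subsection{Discussion}
\subsubsection*{The last sample}
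For $m\ge2$, the worst-case size of a smallest identifying subset of $\X_\theta$ is exactly $2m+2$ when $d=1$. When $d\ge2$ it is $P+1$ or $P+2$, and we have not determined which. For $k\ge2$ our bound is near-optimal in the worst case, but we make no such claim for each individual network.

\subsubsection*{Certification and learning}
Our sets, and the constants $\delta$ and $C$, depend on $\theta$. They allow one to certify that a black box of known architecture is a given network. They do not provide a query strategy for learning an unknown network, which is the subject of~\cite{rolnick,carlini,chen}.

\section{Restriction to a line}\label{sec:line}

Let $\theta$ be admissible with no twins, so that its hyperplanes are distinct. Let $q\in\RR^d$ satisfy $\ip{w_\nu}{q}\ne0$ for all $\nu$. Almost every line $L=o+\RR q$ with direction $q$ meets the hyperplanes at $m$ distinct points $o+\tau_\nu q\in\Gamma_\nu$. These points cut $L$ into $m+1$ open intervals. Let $\X_0$ consist of two points in each interval.

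When $k=1$, the function $\tau\mapsto R_\theta(o+\tau q)$ is piecewise affine, and its slope jumps by
\[
\alpha_\nu:=v_\nu|\ip{w_\nu}{q}|\neq0
\]
at the knot $\tau_\nu$. A superscript $n$ marks the quantities attached to a parameter $\theta^n$.

\begin{lemma}\label{lem:line}
Let $k=1$ and assume that $\|R_{\theta^n}-R_\theta\|_{\X_0}\to0$.
\begin{enumerate}[a)]
\item For large $n$, all $\ip{w^n_\nu}{q}$ are nonzero. After a permutation of the neurons of each $\theta^n$, we have $\tau^n_\nu\to\tau_\nu$ and $\alpha^n_\nu\to\alpha_\nu$ for all $\nu$.
\item Assume in addition that
\begin{equation}\label{eq:irrline}
\sum_{\nu\in T}v_\nu\ip{w_\nu}{q}\ne0\quad\text{for every non-empty }T\subseteq[m].
\end{equation}
Then $\ip{w^n_\nu}{q}$ has the sign of $\ip{w_\nu}{q}$ for large $n$, and $c^n\to c$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Let $y_1<\dots<y_{2m+2}$ be the coordinates of the points of $\X_0$. Among three consecutive points, two lie in one interval and the third in an adjacent one. The values of $R_\theta$ at these points are thus not those of an affine function, and the same holds for $R_{\theta^n}$ when $n$ is large. So each of the $2m$ intervals $(y_{j-1},y_{j+1})$, $2\le j\le2m+1$, contains a knot of $R_{\theta^n}$.

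Each neuron creates at most one knot. Each knot lies in at most two of these intervals, which then have consecutive indices. Hence there are exactly $m$ knots, and they partition $\{2,\dots,2m+1\}$ into consecutive pairs. This means that there is one knot in each $(y_{2j},y_{2j+1})$, $j\in[m]$. The $m+1$ affine pieces of $R_{\theta^n}$ on $L$ are therefore the interpolants at the pairs $\{y_{2j+1},y_{2j+2}\}$, $0\le j\le m$. They converge to the pieces of $R_\theta$, and so do the knots and the jumps.

b) Let $N=\{\nu:\ip{w_\nu}{q}<0\}$. The slope of the first piece is $-\sum_{\nu\in N}\alpha_\nu$. If $N^n=N'$ for infinitely many $n$, then
\[
0=\sum_{\nu\in N'}\alpha_\nu-\sum_{\nu\in N}\alpha_\nu=\sum_{\nu\in N\triangle N'}v_\nu\ip{w_\nu}{q},
\]
so $N'=N$ by~\eqref{eq:irrline}. The contribution of each neuron now converges pointwise on $L$, and evaluation at a point of $\X_0$ gives $c^n\to c$.
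\end{proof}

\section{Locating knots with known jumps}\label{sec:knots}

This section is one-dimensional. Fix knots $0<t_1<\dots<t_m$, jumps $a_\nu\ne0$ and orientations $s_\nu\in\{-1,1\}$. For a vector of shifts $u\in\RR^m$ define
\[
h_{a,u}(t)=\sum_{\nu=1}^m a_\nu\,\ReLU\big(s_\nu(t-t_\nu-u_\nu)\big).
\]
We write $h_u$ when the jumps are the fixed ones. Put $a(T)=\sum_{\nu\in T}a_\nu$ and $|a|(T)=\sum_{\nu\in T}|a_\nu|$. We assume:
\begin{itemize}
\item[(H1)] $\sum_{\nu\in T}s_\nu a_\nu\ne0$ for every non-empty $T\subseteq[m]$;
\item[(H2)] $|a|(T)\ne|a|(T')$ for all non-empty $T,T'\subseteq[m]$ with $\max T<\min T'$;
\item[(H3)] $s_1=1$ or $s_m=1$.
\end{itemize}
Let $M=\{\nu:s_\nu=-1\}$ and let $r+1$ be the first index outside $M$. Thus $0\le r\le m-1$ and $[r]\subseteq M$. By (H3), $m\notin M$ whenever $r\ge1$.

\subsection{Choice of the samples}
For small $\eta_j>0$ set
\[
p_j=\begin{cases}t_j-\eta_j,&j\le r,\\ t_j+\eta_j,&j>r,\end{cases}
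\qquad
E_j^0=\begin{cases}[j-1],&j\le r,\\ [j],&j>r.\end{cases}
\]
Let $\Delta$ be the smallest nonzero value of $|a(T)-a(T')|$ over $T,T'\subseteq[m]$. We require:
\begin{itemize}
\item[(S1)] $0<p_1<\dots<p_m$, no $p_j$ equals a $t_\nu$, and $\{\nu:t_\nu<p_j\}=E_j^0$;
\item[(S2)] for $j<m$, the mean of $t\mapsto a(\{\nu:t_\nu<t\})$ on $[p_j,p_{j+1}]$ differs from $a([j])$ by less than $\Delta$;
\item[(S3)] for $j<m$, $\eta_j+|a_{j+1}/a_j|\,\eta_{j+1}<t_{j+1}-t_j$;
\item[(S4)] $\sum_{j>r+1}|a_j|\eta_j<|a_{r+1}|\eta_{r+1}$;
\item[(S5)] $1,p_1,\dots,p_m$ are linearly independent over the field $\mathbb K=\mathbb Q(a_1,\dots,a_m,t_1,\dots,t_m)$.
\end{itemize}
Conditions (S1)--(S3) hold for all small $\eta$, and together with (S4) they hold on a non-empty open set. Condition (S5) excludes countably many hyperplanes. We fix a suitable $\eta$ and consider the set of shifts that these samples cannot detect,
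\[
U=\{u\in\RR^m:\ h_u(p_j)=h_0(p_j)\text{ for all }j\in[m]\}.
\]

\begin{example}
For $a=(2,1)$, $s=(1,1)$ and $(t_1,t_2)=(1,2)$, the set $U$ contains the shift $((1+\eta_1)/2,\,-1-\eta_1)$, which reverses the order of the two knots.
\end{example}

So $U$ need not be $\{0\}$. The main result of the section is that one more sample handles any number of copies of $U$.

\begin{lemma}\label{lem:knots}
The set $U$ is finite, and the following hold.
\begin{enumerate}[a)]
\item If $a^n\to a$ and $h_{a^n,u^n}(p_j)\to h_0(p_j)$ for all $j$, then a subsequence of $(u^n)$ converges to an element of $U$.
\item For every $D\ge1$ there are $t_*\in(0,t_1)$ and $Y\in\RR^D$ such that, for all $u^{(1)},\dots,u^{(D)}\in U$,
\[
h_{\sum_iY_iu^{(i)}}(t_*)=h_0(t_*)\quad\Longrightarrow\quad u^{(1)}=\dots=u^{(D)}=0 .
\]
\end{enumerate}
\end{lemma}

The proof needs three lemmas on the structure of $U$.

\subsection{Structure of the undetected shifts}
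Call a family $(E_j)_{j\in[m]}$ \emph{compatible} with $u$ if
\[
\{\nu:t_\nu+u_\nu<p_j\}\subseteq E_j\subseteq\{\nu:t_\nu+u_\nu\le p_j\}\quad\text{for all }j .
\]
Such a family is nested. Write $a\odot u=(a_\nu u_\nu)_\nu$. The identity $\ReLU(-t)=\ReLU(t)-t$ gives
\begin{equation}\label{eq:value}
h_u(p_j)=\sum_\nu(\one_{E_j}-\one_M)(\nu)\,a_\nu(p_j-t_\nu-u_\nu).
\end{equation}
Consequently, for $u\in U$,
\begin{equation}\label{eq:system}
\ip{\one_{E_j}-\one_M}{a\odot u}=\sum_\nu(\one_{E_j}-\one_{E_j^0})(\nu)\,a_\nu(p_j-t_\nu),\qquad j\in[m].
\end{equation}

The first lemma says that a sample with the right slope has the right knots on its left. This holds although different subsets of the jumps may have equal sums.

\begin{lemma}\label{lem:TV}
Let $(E_j)$ be compatible with $u\in U$. If $a(E_j)=a(E_j^0)$ then $E_j=E_j^0$.
\end{lemma}
\begin{proof}
Split $[m]$ into the maximal intervals $B_\ell=\{j_{\ell-1}+1,\dots,j_\ell\}$, $1\le\ell\le J$, on which $a_\nu$ has a constant sign $\sigma_\ell$. Here $j_0=0$, $j_J=m$ and $\sigma_{\ell+1}=-\sigma_\ell$. Let $G(t)=a(\{\nu:t_\nu+u_\nu<t\})$, so that the slope of $h_u$ is $G-a(M)$ away from its knots.

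Since $h_u$ and $h_0$ agree at the samples, (S2) shows that the mean of $G$ on $[p_j,p_{j+1}]$ differs from $a([j])$ by less than $\Delta$. The values of $G$ are sums $a(T)$. By definition of $\Delta$, for each $0<\ell<J$ there is thus a point $\omega_\ell\in(p_{j_\ell},p_{j_\ell+1})$, not a knot of $h_u$, with
\[
\sigma_\ell\, G(\omega_\ell)\ge\sigma_\ell\, a([j_\ell]).
\]
Put $\omega_0=-\infty$ and $\omega_J=+\infty$, where $G$ equals $0$ and $a([m])$. The sets $B'_\ell=\{\nu:\omega_{\ell-1}<t_\nu+u_\nu<\omega_\ell\}$ partition $[m]$ and satisfy
\[
|a|(B'_\ell)\ge\sigma_\ell\big(G(\omega_\ell)-G(\omega_{\ell-1})\big)\ge\sigma_\ell\big(a([j_\ell])-a([j_{\ell-1}])\big)=|a|(B_\ell).
\]
Both ends sum to $|a|([m])$ over $\ell$, so $|a|(B'_\ell)=|a|(B_\ell)$ for all $\ell$.

We deduce $B'_\ell=B_\ell$ by induction. If this holds for the earlier indices, every element of $B'_\ell\setminus B_\ell$ exceeds every element of $B_\ell\setminus B'_\ell$. These two sets have the same $|a|$-mass, so they are empty by (H2).

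Finally let $j\in B_\ell$. Then $\omega_{\ell-1}<p_j<\omega_\ell$, so both $E_j$ and $E_j^0$ contain $[j_{\ell-1}]$ and are contained in $[j_\ell]$. The hypothesis thus reads $|a|(E_j^0\setminus E_j)=|a|(E_j\setminus E_j^0)$. As $E_j^0$ is an initial segment of $[m]$, (H2) shows that both sets are empty.
\end{proof}

\begin{lemma}\label{lem:basis}
Let $(E_j)$ be compatible with $u\in U$.
\begin{enumerate}[a)]
\item If $\lambda\in\mathbb Q^m$ and $\sum_j\lambda_j(\one_{E_j}-\one_M)$ is orthogonal to $a\odot u$, then $E_j=E_j^0$ whenever $\lambda_j\ne0$.
\item The vectors $\one_{E_j}-\one_M$, $j\in[m]$, form a basis of $\mathbb Q^m$. In particular $\card(E_j)$ is strictly increasing in $j$, and $j-1\le\card(E_j)\le j$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) By~\eqref{eq:system}, the number $\sum_j\lambda_j\big(a(E_j)-a(E_j^0)\big)p_j$ belongs to $\mathbb K$. By (S5) all its coefficients vanish, and Lemma~\ref{lem:TV} applies.

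b) By a), a rational linear dependence only involves indices with $E_j=E_j^0$. So it suffices to treat the family $(E_j^0)$, which lists the sets $[\ell]$ with $0\le\ell\le m$, $\ell\ne r$. Assume that $\sum_{\ell=0}^m\lambda_\ell(\one_{[\ell]}-\one_M)=0$ with $\lambda_r=0$, and put $\Lambda_\nu=\sum_{\ell\ge\nu}\lambda_\ell$. Then $\Lambda_\nu=\Lambda_0\one_M(\nu)$ for $\nu\in[m]$. Hence $\Lambda_0=\Lambda_r=\Lambda_{r+1}=0$, so all $\Lambda_\nu$ and all $\lambda_\ell$ vanish.
\end{proof}

The third lemma excludes shifts that move all the knots in one direction. Its proof is a direct computation, given in Appendix~\ref{app:onesided}. Inequalities between vectors are entrywise.

\begin{lemma}\label{lem:onesided}
Let $u\in U$. If $u\le0$, or if $u\ge0$ and $\ip{\one_M}{a\odot u}=0$, then $u=0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:knots}}
By~\eqref{eq:system} and Lemma~\ref{lem:basis}-b), each of the finitely many families $(E_j)$ is compatible with at most one $u\in U$. So $U$ is finite.

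\medskip\noindent{\bf a)} Pass to a subsequence along which $a^n$ has the signs of $a$ and one family $(E_j)$ is compatible with all $u^n$. Consider the triples $(a',\zeta,y)\in(\RR^m)^3$ such that, for all $j$ and $\nu$,
\begin{gather}
y_j=\sum_{\nu'}(\one_{E_j}-\one_M)(\nu')\,\big(a'_{\nu'}(p_j-t_{\nu'})-\zeta_{\nu'}\big),\label{eq:cone}\\
(2\cdot\one_{E_j}(\nu)-1)\,\sign(a_\nu)\,\big(a'_\nu(p_j-t_\nu)-\zeta_\nu\big)\ge0 .\notag
\end{gather}
They form a polyhedral cone, whose projection to the coordinates $(a',y)$ is therefore closed. By~\eqref{eq:value} the cone contains $(a^n,a^n\odot u^n,(h_{a^n,u^n}(p_j))_j)$. Hence it contains $(a,a\odot u,(h_0(p_j))_j)$ for some $u$. This says that $u\in U$ and that $(E_j)$ is compatible with $u$. By Lemma~\ref{lem:basis}-b), the equations~\eqref{eq:cone} determine $\zeta$ as a linear function of $(a',y)$. Therefore $u^n\to u$.

\medskip\noindent{\bf b)} We may assume that $U\ne\{0\}$.

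\smallskip\noindent\emph{Step 1: choice of $(t_*,Y)$.}
Let $c_0$ and $C_0$ be the smallest and largest absolute values of the nonzero entries of elements of $U$. Let $\Omega$ be the non-empty open set of pairs $(t_*,Y)\in(0,t_1)\times(0,\infty)^D$ with $c_0Y_i>t_m+C_0\sum_{i'>i}Y_{i'}$ for all $i$.

Given a tuple $(u^{(i)})\in U^D$, let $E$ be the set of $\nu\in[m]$ such that the sequence $u^{(1)}_\nu,\dots,u^{(D)}_\nu$ has a nonzero term and its first nonzero term is negative. On $\Omega$, the shifted knot $t_\nu+\sum_iY_iu^{(i)}_\nu$ is negative if $\nu\in E$, and is at least $t_1$ otherwise. As in~\eqref{eq:value}, we get
\[
h_{\sum_iY_iu^{(i)}}(t_*)-h_0(t_*)=\sum_{\nu\in E}a_\nu(t_*-t_\nu)-\sum_iY_i\,\ip{\one_E-\one_M}{a\odot u^{(i)}} .
\]
This is an affine function of $(t_*,Y)$, and there are finitely many tuples. Choose $(t_*,Y)\in\Omega$ outside the zero sets of those functions that are not constant.

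Now fix a tuple for which the difference vanishes. Its function is constant, that is,
\begin{equation}\label{eq:extra}
a(E)=0,\qquad\ip{\one_E-\one_M}{a\odot u^{(i)}}=0\quad\text{for all }i\in[D].
\end{equation}

\smallskip\noindent\emph{Step 2: samples that no knot crosses.}
Extend $\one_E$ and $\one_M$ to functions $\chi_E,\chi_M$ on $\{0,\dots,m+1\}$, both equal to $1$ at $0$ and to $0$ at $m+1$. Define
\[
\kappa=\chi_E(r+1)-\chi_E(r)\in\{-1,0,1\},\qquad\Lambda=\chi_E+\kappa\chi_M .
\]
Then $\Lambda_0=1+\kappa$, $\Lambda_{m+1}=0$ and $\Lambda_r=\Lambda_{r+1}=\chi_E(r+1)$. By telescoping,
\begin{equation}\label{eq:expansion}
\one_E-\one_M=\sum_{0\le\ell\le m,\ \ell\ne r}(\Lambda_\ell-\Lambda_{\ell+1})(\one_{[\ell]}-\one_M).
\end{equation}
Let $(E_j)$ be compatible with one of the $u^{(i)}$, and expand $\one_E-\one_M$ in the basis $(\one_{E_j}-\one_M)_j$. By~\eqref{eq:extra} and Lemma~\ref{lem:basis}-a), only indices with $E_j=E_j^0$ occur. The vectors $\one_{E_j^0}-\one_M$ also form a basis, so this expansion coincides with~\eqref{eq:expansion}. Therefore
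\begin{equation}\label{eq:wall}
E_j^0=[\ell]\ \text{ and }\ \Lambda_\ell\ne\Lambda_{\ell+1}\quad\Longrightarrow\quad E_j=[\ell].
\end{equation}
Call \emph{blocks} the maximal intervals of $\{0,\dots,m+1\}$ on which $\Lambda$ is constant. They do not depend on $i$. The block containing $r$ and $r+1$ is the \emph{central} block.

\smallskip\noindent\emph{Step 3: if $I$ is a non-central block and $\one_E$ is constant on $I\cap[m]$, then all $u^{(i)}$ vanish on $I\cap[m]$.}
Otherwise, let $u$ be the first of $u^{(1)},\dots,u^{(D)}$ that does not vanish there, and let $(E_j)$ be compatible with $u$. By definition of $E$, either $u\le0$ on $I\cap[m]$ or $u\ge0$ on $I\cap[m]$.

Write $I=\{\ell_1,\dots,\ell_2\}$. By~\eqref{eq:wall} at the ends of $I$ and by nestedness, for $j\in I\cap[m]$ the sets $E_j$ and $E_j^0$ can only differ inside $I$. The sign condition on $u$ then shows that one of them contains the other. There are two cases.
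\begin{itemize}
\item If $\ell_1\ge r+2$, then~\eqref{eq:wall} gives $E_{\ell_1-1}=[\ell_1-1]$. By Lemma~\ref{lem:basis}-b), $\card(E_j)=j$ for all $j\ge\ell_1-1$. Hence $E_j=E_j^0=[j]$ for $\ell_1-1\le j\le\min(\ell_2,m)$.
\item If $\ell_2\le r-1$, then~\eqref{eq:wall} gives $E_{\ell_2+1}=[\ell_2]$. By Lemma~\ref{lem:basis}-b), $\card(E_j)=j-1$ for all $j\le\ell_2+1$. Hence $E_j=E_j^0=[j-1]$ for $\max(\ell_1,1)\le j\le\ell_2+1$.
\end{itemize}
For these indices the right-hand side of~\eqref{eq:system} is zero. Subtracting consecutive equations gives $a_\nu u_\nu=0$ for all $\nu\in I\cap[m]$, a contradiction.

\smallskip\noindent\emph{Step 4: $\one_E$ is constant on $I\cap[m]$ for every block $I$.}
This is clear if $\kappa=0$. If $\kappa=1$, let $Z=\{\nu:\Lambda_\nu=2\}$; then $Z\cap[m]=E\cap M$ and $\Lambda_r=1$. If $\kappa=-1$, let $Z=\{\nu:\Lambda_\nu=1\}$; then $Z\cap[m]=E\setminus M$ and $\Lambda_r=0$.

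In both cases $Z$ is a union of non-central blocks on which $\chi_E=1$. By Step~3 all $u^{(i)}$ vanish on $Z\cap[m]$. Each element of $E$ is shifted by some $u^{(i)}$, so $Z\cap[m]=\emptyset$. It follows that $s_\nu$ is constant on $E$, and~\eqref{eq:extra} gives $\sum_{\nu\in E}s_\nu a_\nu=0$. By (H1), $E=\emptyset$, which proves the claim.

\smallskip\noindent\emph{Step 5: conclusion.}
By Steps~3 and~4, all $u^{(i)}$ vanish outside the central block $I$, and $E$ is either $I\cap[m]$ or empty. Suppose that some $u^{(i)}$ is nonzero and let $u$ be the first one. If $E=I\cap[m]$ then $u\le0$. If $E=\emptyset$ then $u\ge0$, and $\ip{\one_M}{a\odot u}=0$ by~\eqref{eq:extra}. Both cases contradict Lemma~\ref{lem:onesided}.\qed

\section{Identifiability from $P+2$ samples}\label{sec:main}

We show that the sampled values determine the activation status of every neuron at every sample. The problem then becomes linear in $\Phi$.

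\begin{lemma}\label{lem:pattern}
Let $\theta$ be irreducible with no twins. There are $\delta>0$ and $\X\subset\X_\theta$, with at most $P+2$ points ($P+1$ if $d=1$), such that:
\begin{enumerate}[a)]
\item the vectors $\varphi(\theta,x)$, $x\in\X$, span $\RR^P$;
\item if $\|R_{\theta'}-R_\theta\|_\X<\delta$, there is a permutation $\pi$ such that $A_\nu(\pi\circ\theta',x)=A_\nu(\theta,x)$ for all $\nu\in[m]$ and $x\in\X$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}
The implication c)$\Rightarrow$a) is trivial, and a)$\Rightarrow$b) is in~\cite[Theorem~3]{SG}. Assume b), take $\X$ and $\delta$ from Lemma~\ref{lem:pattern}, and let $\|R_{\theta'}-R_\theta\|_\X<\delta$. By~\eqref{eq:linear} and Lemma~\ref{lem:pattern}-b), for some $\pi$ we have
\[
R_{\theta'}(x)-R_\theta(x)=\big(\Phi(\pi\circ\theta')-\Phi(\theta)\big)\varphi(\theta,x),\qquad x\in\X .
\]
Lemma~\ref{lem:pattern}-a) then gives~\eqref{eq:stable}. Decreasing $\delta$, we ensure that $v'_\nu w_\nu'^\top\ne0$ for all $\nu$ and all such $\theta'$.

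Suppose now that $R_{\theta''}=R_{\theta'}$ on $\X$. After permutations, $\theta'$ and $\theta''$ both have the activation statuses of $\theta$ on $\X$, so $\Phi(\theta'')=\Phi(\theta')$. Thus $c''=c'$, and equality of the nonzero rank-one blocks gives $(w''_\nu,b''_\nu,v''_\nu)=(\lambda_\nu w'_\nu,\lambda_\nu b'_\nu,v'_\nu/\lambda_\nu)$ with $\lambda_\nu\ne0$. By Lemma~\ref{lem:pattern}-a), each neuron is active at some point of $\X$. It is active there for both $\theta'$ and $\theta''$, so $\lambda_\nu>0$. Hence $\theta''\sim_{PS}\theta'$. The case $\theta'=\theta$ is c).\qed

\subsection{Proof of Lemma~\ref{lem:pattern}}

\emph{Reduction to scalar outputs.} By irreducibility, a generic unit vector $\xi\in\RR^k$ satisfies $\sum_{\nu\in T}\ip{\xi}{v_\nu}w_\nu\ne0$ for all non-empty $T$. Composing every network with $\ip{\xi}{\cdot}$ preserves the activation statuses and does not increase $\|R_{\theta'}-R_\theta\|_\X$. So we may assume $k=1$.

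\medskip\noindent\emph{The first line.} Choose $q$ satisfying~\eqref{eq:irrline}, then $L$ and $\X_0$ as in Section~\ref{sec:line}. Replacing $q$ by $-q$ if necessary, we ensure that $\ip{w_\nu}{q}<0$ for the first or for the last hyperplane met by $L$. Choose the origin $o\in L$ and the numbering so that $\tau_1>\dots>\tau_m>0$. We have $z_\nu(\theta,o)=-\tau_\nu\ip{w_\nu}{q}$. Define
\[
t_\nu=1/\tau_\nu,\qquad s_\nu=\sign(z_\nu(\theta,o))=-\sign\ip{w_\nu}{q},\qquad a_\nu=v_\nu|z_\nu(\theta,o)|=\alpha_\nu\tau_\nu .
\]
Then (H3) holds.

Replacing $o$ by $o-\lambda q$ with $\lambda>0$ adds $\lambda$ to every $\tau_\nu$. The sum $\sum_{\nu\in T}s_\nu a_\nu$ is affine in $\lambda$, with nonzero slope by~\eqref{eq:irrline}. For $\max T<\min T'$, the difference $|a|(T)-|a|(T')$ is also affine in $\lambda$. If it vanished identically, the averages of $\tau_\nu$ on $T$ and on $T'$ with weights $|\alpha_\nu|$ would be equal, which contradicts the ordering of the $\tau_\nu$. So (H1) and (H2) hold for all but finitely many $\lambda$, and we fix $o$ accordingly.

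Let $p_1,\dots,p_m$ be as in Section~\ref{sec:knots}. If $d\ge2$, let $t_*$ and $Y$ be given by Lemma~\ref{lem:knots}-b) with $D=d-1$.

\medskip\noindent\emph{The sample set.} Let $e_1,\dots,e_{d-1}$ be a basis of $q^\perp$. For $t>0$ and $y\in q^\perp$ put
\[
x(t,y)=o+\frac{q+y}{t}.
\]
Let $\theta'$ be any parameter with $\sign(z_\nu(\theta',o))=s_\nu$ for all $\nu$. Then
\begin{equation}\label{eq:preact}
t\,z_\nu(\theta',x(t,y))=z_\nu(\theta',o)\,\big(t-t_\nu(\theta',y)\big),\qquad t_\nu(\theta',y):=-\frac{\ip{w'_\nu}{q+y}}{z_\nu(\theta',o)} .
\end{equation}
The knot $t_\nu(\theta',y)$ is affine in $y$, and $t_\nu(\theta,0)=t_\nu$. By homogeneity of the ReLU,
\begin{equation}\label{eq:projective}
t\,\big(R_{\theta'}(x(t,y))-c'\big)=h_{a',u}(t),\qquad a'_\nu=v'_\nu|z_\nu(\theta',o)|,\quad u_\nu=t_\nu(\theta',y)-t_\nu .
\end{equation}
Note that $a'$ does not depend on $y$. For $\rho>0$ define
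\[
\X(\rho)=\X_0\ \cup\ \{x(p_j,\rho e_i):j\in[m],\ i\in[d-1]\}\ \cup\ \Big\{x\Big(t_*,\rho\sum_iY_ie_i\Big)\Big\},
\]
where the last point is omitted if $d=1$. This set has at most $(2m+2)+m(d-1)+1=P+2$ points, and $P+1$ if $d=1$.

None of $p_1,\dots,p_m,t_*$ equals a $t_\nu$. By~\eqref{eq:preact}, for all small $\rho$ we thus have $\X(\rho)\subset\X_\theta$ and
\begin{equation}\label{eq:truepattern}
A_\nu(\theta,x(p_j,\rho e_i))=s_\nu\,(\one_{E_j^0}-\one_M)(\nu).
\end{equation}
We only consider such $\rho$.

\medskip\noindent\emph{Property a) holds for every such $\rho$.} A vector orthogonal to all $\varphi(\theta,x)$ amounts to affine functions $\psi_\nu$ and a constant $\gamma$ with $\sum_\nu A_\nu(\theta,x)\psi_\nu(x)+\gamma=0$ on $\X(\rho)$. On each of the $m+1$ intervals of $L$, this expression is an affine function with two zeros, so it vanishes. Adjacent intervals differ by the status of one neuron. Hence every $\psi_\nu$ vanishes on $L$, and $\gamma=0$.

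It follows that $\psi_\nu(x(p_j,\rho e_i))=(\rho/p_j)\,\psi_\nu(o+e_i)$. For each $i$, the $m\times m$ matrix~\eqref{eq:truepattern} is invertible by Lemma~\ref{lem:basis}-b), so $\psi_\nu(o+e_i)=0$ for all $\nu$. Thus all $\psi_\nu$ are zero.

\medskip\noindent\emph{Property b) holds for some $\rho$ and $\delta$.} Otherwise there are $\rho_n\to0$ and parameters $\theta^n$ with $\|R_{\theta^n}-R_\theta\|_{\X(\rho_n)}\to0$, such that no permutation of $\theta^n$ has the activation statuses of $\theta$ on $\X(\rho_n)$.

Permute the neurons of $\theta^n$ as in Lemma~\ref{lem:line}. That lemma shows that, for large $n$, the statuses of $\theta^n$ and $\theta$ agree on $\X_0$ and $\sign(z_\nu(\theta^n,o))=s_\nu$. It also gives $c^n\to c$, $a^n_\nu=\alpha^n_\nu\tau^n_\nu\to a_\nu$, and
\[
u^{0,n}:=\big(t_\nu(\theta^n,0)-t_\nu\big)_\nu\to0 .
\]
For $d=1$ this is already a contradiction.

For $d\ge2$, put $u^{i,n}=(t_\nu(\theta^n,\rho_ne_i)-t_\nu)_\nu$ for $i\in[d-1]$. Applying~\eqref{eq:projective} to $\theta^n$ and to $\theta$, and using $\rho_n\to0$, we obtain $h_{a^n,u^{i,n}}(p_j)\to h_0(p_j)$ for all $i$ and $j$. By Lemma~\ref{lem:knots}-a), along a subsequence, $u^{i,n}\to u^{(i)}\in U$ for every $i$.

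At the last point of $\X(\rho_n)$, the shift vector of $\theta^n$ is
\[
u^{0,n}+\sum_iY_i\,(u^{i,n}-u^{0,n})\ \longrightarrow\ \sum_iY_iu^{(i)} .
\]
Passing to the limit in~\eqref{eq:projective} gives $h_{\sum_iY_iu^{(i)}}(t_*)=h_0(t_*)$. By Lemma~\ref{lem:knots}-b), all $u^{(i)}$ vanish.

So at every point of $\X(\rho_n)\setminus\X_0$ the shift vectors of $\theta^n$ and of $\theta$ both tend to zero. By~\eqref{eq:preact}, their activation statuses agree on $\X(\rho_n)$ for large $n$ in the subsequence. This is a contradiction.\qed

\section{Sampling on the hyperplanes}\label{sec:onhyperplanes}

To prove Theorem~\ref{th:onhyperplanes}, we construct a short list of points of which the $\Gamma_\nu$ contain more than any other hyperplane does. Second differences at these points then force a competitor to use the $\Gamma_\nu$.

Take $q$, $L$ and $\X_0$ as in Section~\ref{sec:line}, and $\xi\in\RR^k$ with $\ip{\xi}{v_\nu}\ne0$ for all $\nu$. Put $\psi_\nu=z_\nu(\theta,\cdot)/\ip{w_\nu}{q}$ and $\alpha_\nu=|\ip{w_\nu}{q}|\,v_\nu\in\RR^k$. Then $\psi_\nu$ has slope $1$ along $q$, and $R_\theta-\sum_\nu\alpha_\nu\ReLU(\psi_\nu)$ is affine.

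\subsection{An incidence configuration}

\begin{lemma}\label{lem:incidence}
Under the hypotheses of Theorem~\ref{th:onhyperplanes}, there are $K\ge1$ and points $x_1,\dots,x_N$, not necessarily distinct, with $N\le24\,m(d+1)/g$, such that:
\begin{enumerate}[a)]
\item for each $i$, the numbers $\ip{\xi}{\alpha_\nu}$ with $x_i\in\Gamma_\nu$ have a common sign $\sigma_i$;
\item each $\Gamma_\nu$ contains $x_i$ for exactly $K$ indices $i$, and every other hyperplane does so for fewer than $K$ indices.
\end{enumerate}
For $g=1$ one can take $N=m(d+1)$.
\end{lemma}
\begin{proof}
Partition $[m]$ into at most $m/g+2\le3m/g$ groups of at most $g$ neurons, with $\ip{\xi}{\alpha_\nu}$ of constant sign on each group. Choose $\ell$ with $4(d+1)\le2^\ell<8(d+1)$ and set $K=2^{\ell-1}$. Since $g\le d$, the neurons of each group can be labeled by distinct nonzero vectors of $\mathbb F_2^\ell$.

For each group and each linear form on $\mathbb F_2^\ell$, consider the set of neurons of the group whose label is mapped to $1$. List the non-empty sets so obtained, with repetitions, as $T_1,\dots,T_N$. Then $N\le24\,m(d+1)/g$. Each neuron lies in exactly $K$ of the $T_i$, and two distinct neurons lie together in at most $K/2$ of them.

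The flat $F_i=\bigcap_{\nu\in T_i}\Gamma_\nu$ is non-empty, because the $w_\nu$, $\nu\in T_i$, are independent. An affine function vanishes on $F_i$ if, and only if, it is a linear combination of the $\psi_\nu$, $\nu\in T_i$. As $g+1\le2g$, this shows that $F_i\not\subseteq\Gamma_\nu$ for $\nu\notin T_i$. Choose successively $x_i\in F_i$ outside these $\Gamma_\nu$, and outside each affine hull of a subset of $\{x_1,\dots,x_{i-1}\}$ that does not contain $F_i$. This excludes finitely many proper affine subspaces of $F_i$. Now $x_i\in\Gamma_\nu$ exactly when $\nu\in T_i$, which gives a) and the first half of b).

Let $\Gamma$ be another hyperplane. If $x_i\in\Gamma$ and $F_i\not\subseteq\Gamma$, then $x_i$ is outside the affine hull of the earlier points lying in $\Gamma$. So there are at most $d$ such indices. If $F_i\subseteq\Gamma$, then a fixed equation of $\Gamma$ is a combination of the $\psi_\nu$, $\nu\in T_i$. Since any $2g$ or fewer of the $\psi_\nu$ are independent, a representation with at most $g$ terms is unique. It involves at least two neurons, and both lie in $T_i$. So there are at most $K/2$ such indices. We conclude since $d+K/2<K$.

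For $g=1$, take instead $K=d+1$ and list each singleton $K$ times. No $F_i$ is then contained in another hyperplane.
\end{proof}

\subsection{Proof of Theorem~\ref{th:onhyperplanes}}
Choose $\epsilon>0$ with two properties. First, $|\psi_\nu(x_i)|\ge\epsilon$ whenever $x_i\notin\Gamma_\nu$. Second, for every affine $\psi$ with slope $1$ along $q$, the points $x_i$ with $|\psi(x_i)|<\epsilon$ lie in a hyperplane.

The second property holds for small $\epsilon$. Indeed, for each of the finitely many affinely spanning subfamilies of $(x_i)$, fix coefficients with $q=\sum\beta_ix_i$ and $\sum\beta_i=0$. Then $1=\sum\beta_i\psi(x_i)$, which bounds $\max|\psi(x_i)|$ from below on that subfamily.

By Lemma~\ref{lem:incidence}-b), every such $\psi$ satisfies
\begin{equation}\label{eq:certificate}
\Psi(\psi):=\sum_{i=1}^N\ReLU\big(\epsilon-|\psi(x_i)|\big)\le K\epsilon .
\end{equation}
Equality requires $\psi(x_i)=0$ for $K$ indices, so that the zero set of $\psi$ is one of the $\Gamma_\nu$. Let
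\[
\X=\X_0\cup\{x_i-\epsilon q,\ x_i,\ x_i+\epsilon q:\ i\in[N]\}.
\]
Since $2m+2\le4m(d+1)/g$, its cardinality obeys the announced bounds.

Assume that $R_{\theta'}=R_\theta$ on $\X$. Apply Lemma~\ref{lem:line}-a) to the scalar networks $\ip{\xi}{R_\theta}$ and $\ip{\xi}{R_{\theta'}}$, with a constant sequence. After a permutation, the functions $\psi'_\nu$ attached to $\theta'$ are well defined and agree with $\psi_\nu$ on $L$. On each of the $m+1$ intervals of $L$, the two realizations are affine and agree at two points. Hence $\alpha'_\nu=\alpha_\nu$.

We have $\ReLU(t+\epsilon)-2\,\ReLU(t)+\ReLU(t-\epsilon)=\ReLU(\epsilon-|t|)$. Take the second difference of $\ip{\xi}{R_\theta}$ and of $\ip{\xi}{R_{\theta'}}$ at $x_i$ with step $\epsilon q$, multiply by $\sigma_i$, and sum over $i$. This gives
\[
K\epsilon\sum_\nu|\ip{\xi}{\alpha_\nu}|
=\sum_\nu\ip{\xi}{\alpha_\nu}\sum_i\sigma_i\,\ReLU\big(\epsilon-|\psi'_\nu(x_i)|\big)
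\le\sum_\nu|\ip{\xi}{\alpha_\nu}|\,\Psi(\psi'_\nu).
\]
So every $\psi'_\nu$ achieves equality in~\eqref{eq:certificate}, and its zero set is one of the hyperplanes of $\theta$. This zero set contains the point $L\cap\Gamma_\nu$, so it is $\Gamma_\nu$, and $\psi'_\nu=\psi_\nu$.

The difference $R_{\theta'}-R_\theta$ is therefore affine, and it vanishes on $\X$. A hyperplane containing $\X$ would be one of the $\Gamma_\nu$ by Lemma~\ref{lem:incidence}-b), but these do not meet $\X_0$. Hence $R_{\theta'}=R_\theta$ on $\RR^d$. If $\theta$ is irreducible, Theorem~\ref{th:main} then gives $\theta'\sim_{PS}\theta$.\qed

\begin{thebibliography}{99}

\bibitem{sussmann} H.~J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, 1992.

\bibitem{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 1994.

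\bibitem{petzka} H.~Petzka, M.~Trimmel, and C.~Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. \emph{Northern Lights Deep Learning Workshop}, 2020.

\bibitem{dereich} S.~Dereich and S.~Kassing. On minimal representations of shallow ReLU networks. arXiv:2108.05643, 2021.

\bibitem{ramakrishnan} P.~Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.

\bibitem{phuong} M.~Phuong and C.~H. Lampert. Functional vs.\ parametric equivalence of ReLU networks. \emph{ICLR}, 2020.

\bibitem{rolnick} D.~Rolnick and K.~P. Kording. Reverse-engineering deep ReLU networks. \emph{ICML}, 2020.

\bibitem{bona1} J.~Bona-Pellissier, F.~Bachoc, and F.~Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. arXiv:2112.12982.

\bibitem{grillo} M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

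\bibitem{SG} P.~Stock and R.~Gribonval. An embedding of ReLU networks and an analysis of their identifiability. \emph{Constructive Approximation}, 2023. arXiv:2107.09370.

\bibitem{sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 2002.

\bibitem{sarangi} S.~Sarangi, Y.~Sverdlov, A.~Dayan, H.~Maron, and N.~Dym. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.

\bibitem{grohs} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

\bibitem{XX} Y.~Xia and Z.~Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.

\bibitem{goldman} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences}, 1995.

\bibitem{bona2} J.~Bona-Pellissier, F.~Malgouyres, and F.~Bachoc. Local identifiability of deep ReLU neural networks: the theory. \emph{NeurIPS}, 2022.

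\bibitem{carlini} N.~Carlini, M.~Jagielski, and I.~Mironov. Cryptanalytic extraction of neural network models. \emph{CRYPTO}, 2020.

\bibitem{chen} S.~Chen, A.~R. Klivans, and R.~Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.

\bibitem{savarese} P.~Savarese, I.~Evron, D.~Soudry, and N.~Srebro. How do infinite width bounded norm networks look in function space? \emph{COLT}, 2019.

\bibitem{debarre} T.~Debarre, Q.~Denoyelle, M.~Unser, and J.~Fageot. Sparsest piecewise-linear regression of one-dimensional data. arXiv:2003.10112, 2020.

\bibitem{hanin} B.~Hanin. Ridgeless interpolation with shallow ReLU networks in 1D is nearest neighbor curvature extrapolation and provably generalizes on Lipschitz functions. arXiv:2109.12960, 2021.

\bibitem{donoho} D.~L. Donoho and M.~Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{Proceedings of the National Academy of Sciences}, 2003.

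\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:onesided}}\label{app:onesided}

\noindent{\bf The case $u\le0$.} A compatible family satisfies $E_j\supseteq E_j^0$. For $j>r$, the bound $\card(E_j)\le j$ of Lemma~\ref{lem:basis} gives $E_j=[j]$. Since $[r]\subseteq M$ and $r+1\notin M$, the equations~\eqref{eq:system} with $j>r$ yield first $u_j=0$ for $j\ge r+2$, by subtraction, and then $u_{r+1}=0$.

We continue by downward induction. Let $j\le r$ and assume that $u_\nu=0$ for $\nu>j$. The terms $\nu<j$ vanish at $p_j$ in both $h_u$ and $h_0$, because $s_\nu=-1$ and $t_\nu+u_\nu\le t_\nu<p_j$. So $h_u(p_j)=h_0(p_j)$ reduces to $\ReLU(\eta_j+u_j)=\eta_j$, and $u_j=0$.

\medskip\noindent{\bf The case $u\ge0$ and $\ip{\one_M}{a\odot u}=0$.} Here
\[
h_0(t)-h_u(t)=\sum_\nu a_\nu\big(\ReLU(t-t_\nu)-\ReLU(t-t_\nu-u_\nu)\big),
\]
so that
\begin{equation}\label{eq:min}
\sum_{\nu\in E_j^0}a_\nu\min(u_\nu,\,p_j-t_\nu)=0,\qquad j\in[m].
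\end{equation}
If $r=0$, these equations give $u_1=0,\dots,u_m=0$ in turn.

Assume $r\ge1$, so that $m\notin M$. The equations with $j\le r$ give $u_1=\dots=u_{r-1}=0$. Put $S_j=\sum_{\nu\le j}a_\nu u_\nu$. We show by induction that, for $r\le j\le m-1$,
\begin{equation}\label{eq:partial}
u_j<t_{j+1}-t_j\qquad\text{and}\qquad S_j=-a_{j+1}\min(u_{j+1},\eta_{j+1}).
\end{equation}
By the induction hypothesis, or by $u_1=\dots=u_{r-1}=0$ when $j=r$, we have $|S_{j-1}|\le|a_j|\eta_j$, and~\eqref{eq:min} at index $j+1$ reads
\[
S_{j-1}+a_j\min(u_j,\,p_{j+1}-t_j)+a_{j+1}\min(u_{j+1},\eta_{j+1})=0 .
\]
By (S3), $\min(u_j,p_{j+1}-t_j)<t_{j+1}-t_j$. As $p_{j+1}>t_{j+1}$, this minimum equals $u_j$, and~\eqref{eq:partial} follows.

Summation by parts, with $S_j=0$ for $j<r$ and $m\notin M$, gives
\begin{equation}\label{eq:abel}
0=\ip{\one_M}{a\odot u}=S_r+\sum_{j=r+1}^{m-1}\big(\one_M(j)-\one_M(j+1)\big)S_j .
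\end{equation}
By~\eqref{eq:partial} and (S4), $|S_r|\le\sum_{j>r+1}|a_j|\eta_j<|a_{r+1}|\eta_{r+1}$. So~\eqref{eq:partial} with $j=r$ forces $u_{r+1}<\eta_{r+1}$, and $S_{r+1}=S_r+a_{r+1}u_{r+1}=0$.

For $r\le j\le m-1$, \eqref{eq:partial} shows that $S_j=0$ implies $u_{j+1}=0$ and $S_{j+1}=0$. Hence $S_j=0$ for all $j>r$, and~\eqref{eq:abel} gives $S_r=0$. All partial sums vanish, so $u=0$.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

By Theorem~\ref{th:main}, $\theta$ is admissible. The map $\Phi$ is invariant under rescalings, so it takes finitely many values on the PS-equivalence class of $\theta$. To contradict identifiability, it is thus enough to find parameters $\theta_\epsilon$, for all small $\epsilon$, that agree with $\theta$ on $\X$ and such that $\Phi(\theta_\epsilon)$ is a non-constant affine function of $\epsilon$.

\medskip\noindent{\bf a)} If $\card(\X)\le d$, some nonzero affine function $\psi$ vanishes on $\X$, and we replace $z_1(\theta,\cdot)$ by $z_1(\theta,\cdot)+\epsilon\psi$. If $\card(\X)\le m$, there is a nontrivial relation $\gamma_0+\sum_\nu\gamma_\nu\ReLU(z_\nu(\theta,\cdot))=0$ on $\X$. We then fix a nonzero $\xi\in\RR^k$ and replace $v_\nu$ by $v_\nu+\epsilon\gamma_\nu\xi$ and $c$ by $c+\epsilon\gamma_0\xi$.

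\medskip\noindent{\bf b)} The tuples $(\psi_1,\dots,\psi_m,\gamma)$ made of $m$ affine functions and a constant form a space of dimension $P$. For each $x\in\X$, impose the $1+\mu_\theta(x)$ linear conditions
\begin{equation}\label{eq:conditions}
\sum_\nu A_\nu(\theta,x)\,v_\nu\psi_\nu(x)+\gamma=0,\qquad\psi_\nu(x)=0\ \text{ whenever }x\in\Gamma_\nu .
\end{equation}
If there are fewer than $P$ conditions in total, they have a nonzero solution. Replace $z_\nu(\theta,\cdot)$ by $z_\nu(\theta,\cdot)+\epsilon\psi_\nu$ and $c$ by $c+\epsilon\gamma$. For small $\epsilon$ the signs of the pre-activations on $\X$ are unchanged, and so are the values on $\X$. This is a contradiction.

The inequality follows, and with it the case $\X\subset\X_\theta$. For a fixed finite $\X$, almost every $\theta'$ is admissible with $\X\subset\X_{\theta'}$. This gives the last claim.

\medskip\noindent{\bf c)} The hyperplanes are parallel, so $\mu_\theta\le1$ and b) gives $\card(\X)\ge P/2$. If $\X$ identifies a neighborhood of $\theta$, a small change of the $\beta_\nu$ reduces the problem to the case $\X\subset\X_\theta$, which we now assume.

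Apply the argument of b) with $\gamma=0$. No neuron is active where $x_1<\beta_1$, so the points there impose no condition in~\eqref{eq:conditions}. Hence $\X$ has at least $m(d+1)$ points with $x_1>\beta_1$.

Suppose that $\X$ has at most one point with $x_1<\beta_1$. Let $\beta_0$ be its first coordinate, or any number below $\beta_1$ if there is no such point. For $t\ge\beta_1$ and for $t=\beta_0$,
\[
\ReLU(t-\beta_1)+\ReLU(t-\beta_2)=2\,\ReLU\Big(t-\frac{\beta_0+\beta_1}{2}\Big)+\ReLU(\beta_2-t)+\beta_0-\beta_2 .
\]
Replacing the first two neurons accordingly produces a network that agrees with $\theta$ on $\X$. Its output bias is $\beta_0-\beta_2\ne0$, so it is not PS-equivalent to $\theta$. Therefore $\X$ has at least two points with $x_1<\beta_1$, and $\card(\X)\ge m(d+1)+2=P+1$.\qed

\end{document}
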